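\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\poa}{PoA}

\title{On the monotonicity of the Price of Anarchy in the fleet share:
a short proof for parallel networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider parallel links shared by selfish drivers and by one fleet that minimizes its own total delay. For strictly increasing, convex and continuously differentiable delays, the Price of Anarchy (PoA) is known to be non-increasing in the fleet's share of the demand. We give a short, self-contained proof. One chain of inequalities shows that the aggregate equilibrium load minimizes the total delay minus the product of the selfish demand and the minimum delay. Comparing the minimizers for two shares then gives the result. The same principle covers two-terminal series-parallel networks with such delays. On parallel networks it also covers all continuous, strictly increasing delays, at the shares for which an equilibrium exists.
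\end{abstract}

\section{Introduction}

An operator who routes many vehicles takes into account the delay that they impose on one another, but ignores the delay that they impose on other drivers. It is therefore not obvious that handing more vehicles to the operator benefits traffic as a whole. The main theorem of Toso, Parise, Frasca and Kibangou \cite[Theorem~2]{toso} states that, on a parallel network, the Price of Anarchy (PoA) is non-increasing in the fleet share $\alpha$. It assumes smooth, strictly increasing, convex delays, a Lipschitz and strongly monotone game operator, and finitely many changes in the sets of used links as $\alpha$ varies. The purpose of this note is to give a simpler proof.

\subsubsection*{Contribution}
Let $D$ be the total demand, and let $T(G)$ and $\theta(G)$ be the total delay and the minimum delay under an aggregate load $G$. For parallel links with strictly increasing, convex, $C^1$ delays, we show that the aggregate equilibrium load minimizes
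\[
T(G)-(1-\alpha)D\,\theta(G)
\]
over all loads of total $D$ (Proposition~\ref{p:min}). The share enters only as a weight, and the feasible set does not depend on it. Monotonicity follows by comparing two minimizers (Theorem~\ref{t:main}). These two short arguments are the entire proof. They need neither strong monotonicity nor any assumption on the used links, and they never compare two equilibria link by link.

We also give two extensions, on which the main proof does not depend. On parallel networks, convexity and differentiability can be replaced by continuity, provided that the equilibria being compared exist (Theorem~\ref{t:nc}). With convex $C^1$ delays, the network can be series-parallel (Theorem~\ref{t:sp}). This answers, for that class, the question in \cite{toso} about more general two-terminal networks.

\subsubsection*{Related work}
Equilibria between coordinated and selfish users go back to \cite{harker}. The effect of coordination on total delay, relative to the fully selfish equilibrium, is studied in \cite{htw} for parallel networks and in \cite{bfh} for series-parallel ones. With several origin-destination pairs, a fleet can increase the total delay \cite{batti}.

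The proof in \cite{toso} is local. It derives four monotonicity properties of delays and loads for shares with the same used links, relying in one case on a separate threshold theorem. It then compares total delays through a deviation of the fleet. Finally, it joins the intervals by means of a Lipschitz continuity result and the finiteness assumption.

The closest earlier work is by Wan \cite{wan}, who had already proved, under the hypotheses of our Theorem~\ref{t:main}, that the social cost, the individuals' cost and the coalition's average cost decrease with the size of a single coalition. We therefore claim only the proof of that theorem, and not its statement. Wan's result comes in Section~5 of \cite{wan}, after an analysis of supports and a comparison with the selfish equilibrium by auxiliary flows and integral estimates (Sections~3 and~4, which allow several coalitions). We could not consult the proof in Section~5 itself, so we make no line-by-line comparison with it. Here all three quantities are shown to be non-increasing directly from Proposition~\ref{p:min}.

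Several of our ingredients are known. That the fleet uses every link used by selfish drivers is \cite[Lemma~3.2]{wan}, and our tangent estimate is a variant of \cite[(2.6)]{wan}. Comparing the minimizers for two weights is standard for penalty methods \cite{luen}. In routing, \cite{ccs} compares games with different numbers of identical atomic players through a weighted sum of the total delay and Beckmann's potential. For affine delays, the present game has a potential in the class loads \cite{sorin}. We have not found the minimum principle of Proposition~\ref{p:min} in the literature.

\subsubsection*{Paper organization}
Section~\ref{s2} recalls the model, and Section~\ref{s3} proves the minimum principle. Section~\ref{s4} deduces the main theorem and then treats the extensions. Section~\ref{s5} gives two examples, and Section~\ref{s6} concludes.

\section{The two-class routing game}\label{s2}

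Until Section~\ref{ss:sp} the network is \emph{parallel}: a finite set $\mathcal L$ of links joins one origin to one destination. The demand $D>0$ is split between a selfish class $S$ and a fleet $C$, with $D^S=(1-\alpha)D$ and $D^C=\alpha D$, where $\alpha\in[0,1]$ is the \emph{fleet share}. Let
\[
\Delta(a):=\Bigl\{x\in\mathbb R_{\ge0}^{\mathcal L}:\ \sum_l x_l=a\Bigr\}.
\]
Class $i$ chooses a load $f^i\in\Delta(D^i)$. We write $f=(f^S,f^C)$, and call $F:=f^S+f^C\in\Delta(D)$ the \emph{aggregate load}.

\begin{defi}[Delay functions]\label{d:delay}
Each link has a continuous, strictly increasing delay $d_l:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. The \emph{total delay} and the \emph{minimum delay} of $G\in\Delta(D)$ are
\[
T(G):=\sum_l G_l\,d_l(G_l),\qquad \theta(G):=\min_l d_l(G_l).
\]
\end{defi}

\begin{assum}\label{a:cvx}
Every $d_l$ is convex and $C^1$.
\end{assum}

\begin{defi}[Equilibria]\label{d:eq}
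The load $f$ is an \emph{equilibrium} if, for $i=S,C$, the load $f^i$ minimizes $U^i$ over $\Delta(D^i)$ when the load of the other class is fixed, where
\[
U^S(f):=\sum_l\int_0^{f_l^S}\!d_l(r+f_l^C)\,dr,\quad
U^C(f):=\sum_l f_l^C d_l(F_l).
\]
\end{defi}

The partial derivative of $U^S$ in $f_l^S$ is $d_l(F_l)$. Under Assumption~\ref{a:cvx}, that of $U^C$ in $f_l^C$ is the \emph{marginal delay}
\[
m_l:=d_l(F_l)+f_l^C d_l'(F_l)\ \ge\ d_l(F_l).
\]
A minimizer on a simplex loads only coordinates of least partial derivative, since otherwise a small shift would lower the cost. With $\mu:=\min_l m_l$, every equilibrium thus satisfies the Wardrop conditions
\begin{align}
f_l^S>0\ &\Rightarrow\ d_l(F_l)=\theta(F),\label{w1}\\
f_l^C>0\ &\Rightarrow\ m_l=\mu.\label{w2}
\end{align}
Condition \eqref{w1} does not require Assumption~\ref{a:cvx}.

\begin{rem}\label{r:ex}
A game with non-empty compact convex strategy sets in Euclidean spaces has an equilibrium if each cost is continuous, and convex in the player's own strategy \cite[Theorem~1]{rosen}. Under Assumption~\ref{a:cvx} this applies for every $\alpha$, because $d_l(F_l)$ and $m_l$ increase with $f_l^S$ and $f_l^C$, respectively. Existence serves only to ensure that the PoA is defined at every share.
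\end{rem}

\section{Variational formulation}\label{s3}

For $G\in\Delta(D)$, define
\begin{equation}\label{phi}
\Phi_\alpha(G):=T(G)-(1-\alpha)D\,\theta(G).
\end{equation}
This is the delay left for the fleet if the selfish demand is charged the minimum delay.

\begin{prop}[Minimum principle]\label{p:min}
Let the network be parallel and let Assumption~\ref{a:cvx} hold. The aggregate load $F$ of any equilibrium at share $\alpha$ is the unique minimizer of $\Phi_\alpha$ over $\Delta(D)$.
\end{prop}

\begin{proof}
Every link with $F_l>0$ has $m_l=\mu$. Indeed, either \eqref{w2} applies, or $f_l^C=0<f_l^S$ and then $m_l=d_l(F_l)=\theta(F)\le\mu$. Hence, for any $G\in\Delta(D)$,
\begin{equation}\label{eqC}
\sum_l m_lG_l\ \ge\ \mu D=\sum_l m_lF_l .
\end{equation}
Set $\delta_l:=d_l(G_l)-d_l(F_l)$. By \eqref{w1} and $d_l(G_l)\ge\theta(G)$,
\begin{equation}\label{eqS}
\sum_l f_l^S\delta_l\ \ge\ D^S\bigl(\theta(G)-\theta(F)\bigr).
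\end{equation}
Therefore
\begin{align}
\Phi_\alpha(G)-\Phi_\alpha(F)
&\ge T(G)-T(F)-\sum_l f_l^S\delta_l\notag\\
&=\sum_l\bigl[(G_l-F_l)\,d_l(G_l)+f_l^C\delta_l\bigr]\notag\\
&\ge\sum_l (G_l-F_l)\,m_l\ \ge\ 0.\label{chain}
\end{align}
The first inequality is \eqref{eqS} and the last is \eqref{eqC}. The middle one holds term by term: $(G_l-F_l)d_l(G_l)\ge(G_l-F_l)d_l(F_l)$ because $d_l$ is increasing, and $\delta_l\ge(G_l-F_l)d_l'(F_l)$ because $d_l$ is convex. The former bound is strict when $G_l\ne F_l$.
\end{proof}

\section{Price of Anarchy}\label{s4}

The \emph{Price of Anarchy} of an equilibrium with aggregate load $F$ is
\[
\poa:=\frac{T(F)}{\min_{G\in\Delta(D)}T(G)} .
\]
The denominator is positive and independent of $\alpha$. Under Assumption~\ref{a:cvx}, Remark~\ref{r:ex} and Proposition~\ref{p:min} show that each share determines exactly one aggregate equilibrium load $F(\alpha)$, and hence one value $\poa(\alpha)$.

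\subsection{PoA monotonicity for parallel networks}

\begin{thm}[PoA monotonicity]\label{t:main}
Let the network be parallel and let Assumption~\ref{a:cvx} hold. Then $\poa(\alpha)$ and $\theta(F(\alpha))$ are non-increasing on $[0,1]$.
\end{thm}

\begin{proof}
Let $\alpha_1<\alpha_2$, and write $T_i$ and $\theta_i$ for the total and minimum delays of $F(\alpha_i)$. By Proposition~\ref{p:min}, each of the two loads is at least as good as the other for its own $\Phi_{\alpha_i}$. This reads
\begin{align}
T_1-T_2&\le(1-\alpha_1)D\,(\theta_1-\theta_2),\label{x1}\\
T_1-T_2&\ge(1-\alpha_2)D\,(\theta_1-\theta_2).\label{x2}
\end{align}
Subtracting gives $(\alpha_2-\alpha_1)(\theta_1-\theta_2)\ge0$, so $\theta_1\ge\theta_2$. Then \eqref{x2} gives $T_1\ge T_2$.
\end{proof}

The hypotheses of \cite[Theorem~2]{toso} include those of Theorem~\ref{t:main}, so that result is now proved in full.

\begin{rem}
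If $F(\alpha_1)\neq F(\alpha_2)$, then \eqref{x1} and \eqref{x2} are strict, so $\theta_1>\theta_2$ and $T_1>T_2$. The fleet's average delay is non-increasing as well. Indeed, by \eqref{w1} the fleet's total delay is $u_i=\Phi_{\alpha_i}(F(\alpha_i))$, and $u_1\ge\alpha_1D\theta_1$. For $0<\alpha_1<\alpha_2$ we get
\[
u_2\le\Phi_{\alpha_2}(F(\alpha_1))=u_1+(\alpha_2-\alpha_1)D\theta_1\le\frac{\alpha_2}{\alpha_1}u_1 .
\]
\end{rem}

\subsection{Non-convex delays}

Without Assumption~\ref{a:cvx} we assert neither existence nor uniqueness of equilibria. The minimum principle can still be obtained by letting the fleet deviate, a device also used in \cite[Proposition~4]{toso}.

\begin{thm}[Non-convex delays]\label{t:nc}
Let the network be parallel, with delays as in Definition~\ref{d:delay}. The aggregate load of any equilibrium at share $\alpha$ minimizes $\Phi_\alpha$ over $\Delta(D)$. If $\alpha_1<\alpha_2$, then no equilibrium at $\alpha_2$ has a larger PoA than an equilibrium at $\alpha_1$.
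\end{thm}

\begin{proof}
Fix an equilibrium $f$ and let
\[
g_l(x):=(x-f_l^S)\bigl(d_l(x)-\theta(F)\bigr),\quad g(G):=\sum_l g_l(G_l).
\]
For $G\in\Delta(D)$ we have $g(G)\le\Phi_\alpha(G)-D^C\theta(F)$, with equality at $G=F$ by \eqref{w1}. It thus suffices to show $g(G)\ge g(F)$. If $G\ge f^S$, this is the optimality of $f^C$, because then $g(G)=U^C(f^S,G-f^S)-D^C\theta(F)$.

Otherwise, raise each coordinate $G_l<f_l^S$ to $f_l^S$. This does not increase $g$: on such a link $d_l(G_l)\le d_l(F_l)=\theta(F)$, so $g_l(G_l)\ge0=g_l(f_l^S)$. The load added is at most
\[
\sum_l(F_l-G_l)_+=\sum_l(G_l-F_l)_+ .
\]
We can therefore remove the same amount from the links with $G_l>F_l$ without bringing any of them below $F_l$. This does not increase $g$ either, since both factors of $g_l$ are non-negative and increasing on $[F_l,\infty)$. The resulting load lies in $\Delta(D)$ and dominates $f^S$, so the first case applies.

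The last claim follows from \eqref{x1} and \eqref{x2} as before.
\end{proof}

\subsection{Series-parallel networks}\label{ss:sp}

In a general two-terminal network, let $\Delta(a)$ be the polytope of link loads induced by non-negative path flows of total $a$. The delay $d_p$ and marginal delay $m_p$ of a path are the sums over its links, and $\theta$ and $\mu$ are now minima over paths. The other definitions and Remark~\ref{r:ex} are unchanged. Conditions \eqref{w1} and \eqref{w2} hold with paths in place of links, for any path flows inducing the equilibrium.

A two-terminal network is \emph{series-parallel} if it is a single link, or the series or parallel composition of two series-parallel networks.

\begin{thm}[Series-parallel networks]\label{t:sp}
Under Assumption~\ref{a:cvx}, the conclusions of Proposition~\ref{p:min} and Theorem~\ref{t:main} hold on every two-terminal series-parallel network.
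\end{thm}

\begin{proof}
The topology entered only through \eqref{eqC} and \eqref{eqS}. Summing over paths gives \eqref{eqS} in any two-terminal network. It also gives \eqref{eqC}, once we know that the paths used by $S$ are shortest for the weights $m_l$.

Let $\mathcal H$ be a subnetwork in the series-parallel decomposition. A path that meets the links of $\mathcal H$ crosses $\mathcal H$ from one terminal to the other, and this portion can be exchanged for any other crossing. So the crossings used by $S$ are shortest in $\mathcal H$ for the weights $d_l(F_l)$, and those used by $C$ are shortest for the weights $m_l$.

We show by induction that every crossing $p$ used by $S$ is also $m$-shortest in $\mathcal H$. This is trivial for a single link and is preserved by series composition. Let $\mathcal H$ be the parallel composition of $\mathcal H_1$ and $\mathcal H_2$, with $p$ in $\mathcal H_1$. By induction, $p$ is $m$-shortest in $\mathcal H_1$. If $C$ uses $\mathcal H_1$, then $\mathcal H_1$ contains an $m$-shortest crossing of $\mathcal H$, so $p$ is one too. If not, then $m_p=d_p\le d_q\le m_q$ for every crossing $q$ of $\mathcal H$.
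\end{proof}

\section{Examples}\label{s5}

The first example computes the PoA from the minimum principle. The second shows that the principle does not extend to all two-terminal networks.

\subsubsection*{Example 1}
Take two parallel links with $d_1(x)=x$, $d_2(x)=1+x$ and $D=2$. For $G=(x,2-x)$,
\[
\Phi_\alpha(G)=2\bigl(x-\tfrac54\bigr)^2+\tfrac{23}{8}-2(1-\alpha)\min\{x,3-x\}.
\]
The minimizer is $x=\min\{3/2,(7-2\alpha)/4\}$, which gives
\[
\poa(\alpha)=1+\tfrac1{23}\min\{1,4(1-\alpha)^2\}.
\]
The PoA is constant for $\alpha\le1/2$. The threshold effect described in \cite{wan,toso} appears here because the minimizer stays at the kink of $\theta$ until the weight $1-\alpha$ is small enough.

\subsubsection*{Example 2}
Take the Wheatstone network from $o$ to $t$, with delay $2x$ on $ou$ and $vt$, delay $4+x$ on $ut$ and $ov$, and delay $x$ on $uv$. Let $D=3$ and $\alpha=2/3$. Send class $S$ along $ouvt$, and one unit of class $C$ along each of $out$ and $ovt$. All three paths have delay $9$. The marginal delay is $12$ on the fleet's two paths and $13$ on $ouvt$. The Wardrop conditions hold, so by convexity this is an equilibrium, with $\Phi_\alpha=27-9=18$. However, the path flows $0.8$ on $ouvt$ and $1.1$ on each other path give $\Phi_\alpha=26.3-8.4=17.9$. The minimum principle thus fails on this network. The example makes no claim about the monotonicity of the PoA.

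\section{Conclusion}\label{s6}

On parallel networks with strictly increasing, convex, $C^1$ delays, the aggregate equilibrium load solves a single minimization problem in which the fleet share is only a weight. The monotonicity of the PoA then follows from the two inequalities \eqref{x1} and \eqref{x2}. The argument extends to series-parallel networks with the same delays, and to parallel networks with continuous, strictly increasing delays whenever the equilibria exist. We do not settle the question for general two-terminal networks, where Example~2 shows that a different argument would be needed.

\begin{thebibliography}{10}

\bibitem{toso}
T.~Toso, F.~Parise, P.~Frasca, and A.~Y. Kibangou, ``On the impact of coordinated fleets size on traffic efficiency,'' in \emph{Proc. 63rd IEEE Conf. Decision and Control}, 2024, pp. 4173--4178. arXiv:2408.15742.

\bibitem{harker}
P.~T. Harker, ``Multiple equilibrium behaviors on networks,'' \emph{Transportation Science}, vol.~22, no.~1, pp. 39--46, 1988.

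\bibitem{htw}
A.~Hayrapetyan, \'E.~Tardos, and T.~Wexler, ``The effect of collusion in congestion games,'' in \emph{Proc. 38th ACM Symp. Theory of Computing}, 2006, pp. 89--98.

\bibitem{bfh}
U.~Bhaskar, L.~Fleischer, and C.-C. Huang, ``The price of collusion in series-parallel networks,'' in \emph{Proc. Integer Programming and Combinatorial Optimization}, 2010.

\bibitem{batti}
M.~Battifarano and S.~Qian, ``The impact of optimized fleets in transportation networks,'' \emph{Transportation Science}, vol.~57, no.~4, pp. 1047--1068, 2023.

\bibitem{wan}
C.~Wan, ``Coalitions in nonatomic network congestion games,'' \emph{Mathematics of Operations Research}, vol.~37, no.~4, pp. 654--669, 2012. Numbering as in arXiv:1203.5822.

\bibitem{luen}
D.~G. Luenberger, \emph{Linear and Nonlinear Programming}, 2nd~ed. Addison-Wesley, 1984.

\bibitem{ccs}
R.~Cominetti, J.~R. Correa, and N.~E. Stier-Moses, ``The impact of oligopolistic competition in networks,'' \emph{Operations Research}, vol.~57, no.~6, pp. 1421--1437, 2009.

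\bibitem{sorin}
S.~Sorin and C.~Wan, ``Finite composite games: Equilibria and dynamics,'' arXiv:1503.07935, 2015.

\bibitem{rosen}
J.~B. Rosen, ``Existence and uniqueness of equilibrium points for concave $n$-person games,'' \emph{Econometrica}, vol.~33, no.~3, pp. 520--534, 1965.

\end{thebibliography}

\end{document}
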